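# Flat versus Curved Assignment Rules: Sharp Limits for Adaptive Principal Component Regression with Panel Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agarwal, Harris, Whitehouse and Wu showed that principal component regression (PCR) learns a latent factor model at rate $1/\sqrt{n\wedge T_0}$ from $n$ adaptively treated units with $T_0$ pre-treatment periods. We determine how far this rate can be improved when errors are independent over time and the experimenter knows which assignment rules it used. The answer depends on the shape of the decision boundary. For greedy rules, and all rules defined by boundedly many hyperplanes, the minimax rate is $1/\sqrt n+\sqrt{\log T_0}/T_0$. It is $1/\sqrt n+1/T_0$ for bounded outcomes, and $1/\sqrt n$ if the error variances are also bounded below. A trimmed version of PCR attains these rates without randomized assignment or knowledge of the error distributions, while PCR itself does not. In contrast, for a single spherical boundary, of the kind produced by optimism over a confidence ball, no estimator improves on $1/\sqrt{T_0}$, however many units it sees.

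## 1 Introduction

Online experiments often decide how to treat a unit by looking at its history. In a latent factor model, that history is a vector $Z_n=X_n+\epsilon_n\in\mathbb R^{T_0}$ whose mean $X_n$ lies in an unknown low-dimensional subspace. The outcome under the chosen action $a_n$ is $Y_n=\langle\theta(a_n),X_n\rangle+\xi_n$. Since the action depends on $Z_n$, units are selected on their errors as well as on their latent traits.

Agarwal et al. (2023), henceforth AHWW, proved time-uniform guarantees for PCR in this setting. Under their well-balancing assumptions the error is $\widetilde O(1/\sqrt{n\wedge T_0})$ for any assignment policy. This bound stops improving once there are more units than periods, which is the usual situation on an online platform.

We ask whether that floor is necessary for an experimenter who ran the policy and kept a record of it. Call a period *pivotal* if changing its outcome could change the action. The error in a non-pivotal period has not been selected on, so it can be treated as ordinary measurement error. For a hyperplane, anti-concentration makes it unlikely that many noisy periods are pivotal at once. A sphere can pass through every vertex of a cube, and then all periods are pivotal all the time. We show that this difference determines the minimax rate.

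### 1.1 Contributions

We obtain the following minimax rates, for fixed rank, number of actions and balance constant. The last column assumes that $T_0$ exceeds a constant.

| Known assignment rules | SubGaussian errors | Bounded outcomes | Bounded outcomes, variances bounded below |
|---|---|---|---|
| Greedy or polyhedral | $\frac1{\sqrt n}+\frac{\sqrt{\log T_0}}{T_0}$ | $\frac1{\sqrt n}+\frac1{T_0}$ | $\frac1{\sqrt n}$ |
| Optimistic or arbitrary | $\frac1{\sqrt n}+\frac1{\sqrt{T_0}}$ | $\frac1{\sqrt n}+\frac1{\sqrt{T_0}}$ | $\frac1{\sqrt n}+\frac1{\sqrt{T_0}}$ |

1. We introduce *trimmed PCR* and prove time-uniform bounds for it (Theorem 3.1). The units, their error distributions and the rules may all be chosen adaptively. The result covers both the greedy platform that motivates AHWW and their Explore Then Intervene algorithm. PCR has error of order at least $1/\sqrt{T_0}$ even in the easiest cell of the table (Proposition 3.2).

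2. We prove matching lower bounds for all estimators, already with rank one and two actions (Theorems 4.1 and 4.2). Each floor is forced by one fixed rule, which thresholds either the sum or the norm of the history. Thus the rate of AHWW can be improved almost quadratically for flat boundaries, and only by logarithmic factors once a spherical boundary is allowed.

### 1.2 Related Work

**Error-in-variables regression.** AHWW is the closest work, and it gives upper bounds only. For fixed designs, Agarwal, Shah and Shen (2020, Theorem 4.2) prove a constant lower bound when the signal to noise ratio is bounded. Our lower bounds hold at high signal to noise ratio.

**Selection on noisy covariates.** Guo, Xu and Murphy (2023) observed that the usual measurement error correction fails when actions depend on the noisy covariate. They repair it by importance weighting, which needs positive propensities and knowledge or an estimate of the error covariance. Robbins and Zhang (1988) and Eckles et al. (2020) handle deterministic thresholds using a known model for the noise. We need neither randomization nor a noise model, but we do need independence over time.

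**Learning in panel data settings.** Using some periods as instruments for others is classical (Griliches and Hausman, 1986). Imbens, Kallus and Mao (2021) obtain root-$n$ rates with fixed $T_0$ when errors are independent of assignment. Arkhangelsky and Hirshberg (2023) allow selection on both latent traits and past outcomes, with i.i.d. units, overlap and $T_0\to\infty$. Zhang (2026) studies doubly robust estimation under such selection.

**Techniques.** Our estimator combines Jacobi's (1841) representation of least squares with the idea of trimming to restore a moment condition (Powell, 1986). Its subspace step ignores the diagonal of the Gram matrix, as in Zhang, Cai and Wu (2022). Our lower bounds use additive secret sharing and random rescaling, in the spirit of Feige, Kilian and Naor (1994).

## 2 Setting and Background

**Notation.** We write $d=T_0\ge2$ and $[d]=\{1,\dots,d\}$, and $\mathbf 1$ for the all-ones vector. The norm $\|\cdot\|$ is the Euclidean norm for vectors and the Frobenius norm for matrices. The map $\operatorname{off}(\cdot)$ sets the diagonal of a matrix to zero. Constants $C,c>0$ may change from line to line. They and the thresholds $c_0,d_0$ depend only on the parameters $r,\lambda,K,v$ introduced below.

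### 2.1 Problem Setup

In round $n$ the learner fixes a rule $\pi_n:\mathbb R^d\to\{0,\dots,A-1\}$ and observes
$$Z_n=\mathbf UV_n+\epsilon_n,\qquad a_n=\pi_n(Z_n),\qquad Y_n=\langle\beta(a_n),V_n\rangle+\xi_n .$$
Here $V_n\in\mathbb R^r$ is the latent factor of the unit and $Y_n$ is its average post-treatment outcome. The vectors $\beta(a)$ and the matrix $\mathbf U\in\mathbb R^{d\times r}$, with rows $U_t$, are fixed and unknown. We normalize so that $\mathbf U^\top\mathbf U=d\,\mathbf I$. The slope vector of AHWW is then $\theta(a)=\mathbf U\beta(a)/d$.

Let $(\mathcal F_n)$ be a filtration such that $V_n$, $\pi_n$ and all earlier rounds are $\mathcal F_{n-1}$-measurable. We write $\mathbb E_{n-1}$ for expectation given $\mathcal F_{n-1}$.

**Assumption 2.1 (Latent Factor Model).** For all $n,t,a$, we have $|\langle U_t,V_n\rangle|\le1$ and $|\langle\beta(a),V_n\rangle|\le1$. Given $\mathcal F_{n-1}$, the errors $\epsilon_{n,1},\dots,\epsilon_{n,d}$ are independent, centered and $1$-subGaussian. Given $\mathcal F_{n-1}$ and $Z_n$, the error $\xi_n$ is centered and $1$-subGaussian.

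This is the panel model of AHWW with independence over time made explicit, and we assume it throughout. The error distributions are unknown and may vary with $n$ and $t$. We call an instance *bounded* if $|Z_{n,t}|\le2$ always. We call it *nondegenerate* if $\mathbb E_{n-1}\epsilon_{n,t}^2\ge v$ always, for a constant $v\in(0,1/2]$.

**Definition 2.2 (Balance and Loss).** Fix $\lambda\in(0,1)$. Action $a$ is *balanced at time $n$* if
$$\sum_{m\le n:\,a_m=a}V_mV_m^\top\succeq\lambda n\,\mathbf I .$$
The *loss* of an estimate $\widehat\theta$ of $\theta(a)$ is $\sqrt d\,\|\widehat\theta-\theta(a)\|$.

Balance is the well-balancing condition of AHWW for fixed $r$ and $A$. The loss bounds the error in $\langle\theta(a),x\rangle$ for every mean history $x\in[-1,1]^d$.

Assumption 2.1 implies $\|V_n\|\le1$. If some action is ever balanced with positive probability, then also
$$\|U_t\|\le\lambda^{-1/2},\qquad\|\beta(a)\|\le\lambda^{-1/2}\qquad\text{for all }t,a. \tag{1}$$
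Our upper bounds are vacuous otherwise, so we assume (1). Estimators see $(\pi_m,Z_m,a_m,Y_m)_{m\le n}$ and may use $r$, $\lambda$ and $v$.

### 2.2 Assignment Rules

**Definition 2.3 (Greedy, Optimistic and Polyhedral Rules).** A *greedy* rule picks the action with the largest score, where each score is an affine function of $z$ and ties go to the smallest index. An *optimistic* rule adds a bonus $\gamma_a\|z\|$, with $\gamma_a\ge0$, to the score of action $a$. A *polyhedral* rule is any function of the signs, in $\{-,0,+\}$, of $K$ recorded affine forms $S_k(z)=w_{k,0}+\sum_tw_{k,t}z_t$.

Greedy rules are polyhedral with $K=\binom A2$. Optimistic rules arise from maximizing $\langle\theta,z\rangle$ over a Euclidean ball, which is the shape of the confidence sets in AHWW.

### 2.3 Trimmed Principal Component Regression

For $I=(t_1,\dots,t_r)\in[d]^r$, let $\mathbf U_I$ be the square matrix with rows $U_{t_i}$, and let $z_I=(z_{t_i})_i$. Define the polynomial map $\mathbf D(\mathbf Q)=\det(\mathbf Q)\operatorname{adj}(\mathbf Q)$, so that $\mathbf D(\mathbf Q)\mathbf Q=\det(\mathbf Q)^2\,\mathbf I$. Averaging over a uniform $I$, Cramer's rule and the Cauchy–Binet formula give
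$$\operatorname{Av}\big[\det(\mathbf U_I)^2\big]=r!,\qquad \operatorname{Av}\big[\mathbf D(\mathbf U_I)z_I\big]=r!\,\mathbf U^\top z/d. \tag{2}$$
So a principal component score is a weighted average of estimates that each use only $r$ periods. We will discard some of these estimates.

Consider a unit with history $Z$ and polyhedral rule $\pi$. For each $k$, list the periods in order of decreasing $|w_{k,t}|$. Let $w_k^{(j)}$ be the $j$-th largest magnitude, with $w_k^{(0)}=\infty$. Given $I$ and a *cut* $(j_1,\dots,j_K)\in\{0,\dots,d\}^K$, define
$$H_k=\{\text{first }j_k\text{ periods of list }k\},\qquad H=\textstyle\bigcup_kH_k,\qquad F=\{t_1,\dots,t_r\}\setminus H .$$
Let $Z^\circ$ be $Z$ with its entries in $F$ set to zero. Given an action $a$ and a level $B\ge1$, set $W=1$ if both of the following conditions hold, and $W=0$ otherwise.

- **(W1)** $\pi(z)=a$ for every $z$ that agrees with $Z$ outside $F$ and has entries in $[-B,B]$ on $F$.
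- **(W2)** $|S_k(Z^\circ)|<4rB\,w_k^{(j_k)}$ for every $k$.

Condition (W1) certifies that the periods in $F$ are not pivotal. Periods in $H$ are exempt from this check, and (W2) allows the exemption only near the corresponding hyperplane. Both conditions depend on $Z$ only through $Z^\circ$.

We use three variants. In each, $\operatorname{Av}$ denotes the average over $I$ and, independently, the cut.

- *Random cut:* the $j_k$ are independent, equal to $0$ with probability $1/2$ and otherwise uniform on $[d]$.
- *Zero cut:* all $j_k$ are $0$.
- *No trimming:* $F=\emptyset$ and $W=1$. This variant makes sense for arbitrary rules.

**Definition 2.4 (Trimmed PCR).**

1. Choose $(\widehat{\mathbf U},\widehat{\boldsymbol\Lambda})$ to minimize $\big\|\operatorname{off}\big(\widehat{\mathbf U}\widehat{\boldsymbol\Lambda}\widehat{\mathbf U}^\top-\frac1n\sum_{m\le n}Z_mZ_m^\top\big)\big\|$, subject to $\widehat{\mathbf U}^\top\widehat{\mathbf U}=d\,\mathbf I$, $\max_t\|\widehat U_t\|\le\lambda^{-1/2}$ and $0\preceq\widehat{\boldsymbol\Lambda}\preceq\mathbf I$.

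2. Summing over $m\le n$ with $a_m=a$, compute
$$\widehat{\mathbf M}=\sum_m\operatorname{Av}\Big[W_m\tfrac{\widehat{\mathbf U}^\top Z_m^\circ}{d}\big(\mathbf D(\widehat{\mathbf U}_I)Z_{m,I}\big)^\top\Big],\qquad \widehat y=\sum_m\operatorname{Av}\Big[W_m\tfrac{\widehat{\mathbf U}^\top Z_m^\circ}{d}\det(\widehat{\mathbf U}_I)^2\Big]Y_m .$$

3. Let $\widehat\beta$ be the projection of $\widehat{\mathbf M}^{-1}\widehat y$ onto the ball of radius $\lambda^{-1/2}$, or zero if $\widehat{\mathbf M}$ is singular. Output $\widehat\theta_n(a)=\widehat{\mathbf U}\widehat\beta/d$.

By (2), the untrimmed variant is least squares on the estimated principal component scores.

## 3 Adaptive Bounds for Trimmed Principal Component Regression

Let $\ell_\delta(n)=\log(A/\delta)+2\log\log(8n)$ and $\rho_n=\sqrt{\ell_\delta(n)/n}$.

**Theorem 3.1 (Rate of Convergence for Trimmed PCR).** *There are constants $C,c,c_0,d_0$ such that, for each row of the table and each $\delta\in(0,1)$, the following holds with probability at least $1-\delta$. For all $n$ and all actions $a$ balanced at time $n$,*
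$$\sqrt d\,\|\widehat\theta_n(a)-\theta(a)\|\le C(\rho_n+\phi).$$

| | Rules | Further conditions | Variant | $\phi$ |
|---|---|---|---|---|
| (a) | polyhedral | none | random cut, $B=1+2\sqrt{\log d}$ | $\sqrt{\log d}/d$ |
| (b) | polyhedral | bounded | random cut, $B=2$ | $1/d$ |
| (c) | polyhedral | nondegenerate, $d\ge d_0$ | zero cut, $B=c_0\sqrt d$ | $e^{-cd}$ |
| (d) | polyhedral | as in (c), and bounded | as in (c) | $0$ |
| (e) | arbitrary | none | no trimming | $1/\sqrt d$ |

*For a single fixed $n$, one may replace $\ell_\delta(n)$ by $\log(eA/\delta)$.*

For comparison, Theorem 3.4 of AHWW bounds the same loss by $\widetilde O(1/\sqrt{n\wedge d})$ when the post-treatment period is long. Row (e) recovers that rate. Row (d) gives root-$n$ convergence with a fixed number of periods, even if every rule is deterministic and depends on every period.

*Proof.* The loss never exceeds $2\lambda^{-1/2}$. We may therefore assume that $\rho_n$ is below a small constant and, in every row, that $d\ge d_0$.

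Fix $a$ and write $\beta=\beta(a)$. Let $\mathbf M$ and $y$ be defined as in Step 2, with $\mathbf U$ in place of $\widehat{\mathbf U}$. Put $\widetilde V_m=\mathbf U^\top Z_m^\circ/d$ and
$$g_m=\mathbb 1\{a_m=a\}\operatorname{Av}\big[W_m\det(\mathbf U_I)^2\big],\qquad G_m=\mathbb 1\{a_m=a\}\operatorname{Av}\big[W_m\det(\mathbf U_I)^2\widetilde V_m\big],$$
$$\mathbf R_m=\mathbb 1\{a_m=a\}\operatorname{Av}\big[W_m\widetilde V_m(\mathbf D(\mathbf U_I)\epsilon_{m,I})^\top\big].$$
Then $\mathbf M=\sum_m(G_mV_m^\top+\mathbf R_m)$ and $y=\sum_mG_m(V_m^\top\beta+\xi_m)$. Consequently,
$$\widehat y-\widehat{\mathbf M}\beta=\underbrace{\sum_mG_m\xi_m}_{T_1}-\underbrace{\sum_m\mathbf R_m\beta}_{T_2}+\underbrace{(\widehat y-y)-(\widehat{\mathbf M}-\mathbf M)\beta}_{T_3}.$$

The shape of the rule enters through two facts, proved in Lemmas B.1 and B.2. First, trimming leaves little bias:
$$\|\mathbb E_{m-1}\mathbf R_m\|\le C\phi. \tag{3}$$
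Second, it retains a constant share of the information. There are adapted indicators $u_m$ such that
$$g_m\ge c\,(\mathbb 1\{a_m=a\}-u_m),\qquad\mathbb E_{m-1}u_m\le\lambda/2. \tag{4}$$
The tail parameter $\tau$ in those lemmas is $\sqrt2/d$ in row (a), $\sqrt2e^{-(B-1)^2/4}$ in row (c), and $0$ in rows (b) and (d).

Let $N_m=1+\|\epsilon_m\|/\sqrt d+|\xi_m|$. Each of the sequences
$$Z_mZ_m^\top/d,\quad\epsilon_m/\sqrt d,\quad N_m^2,\quad G_m\xi_m,\quad\mathbf R_m,\quad\|G_m-g_mV_m\|,\quad u_m$$
has norm at most $CN_m^2$. We work on the event that Lemma A.1 holds for all of them and all actions. It has probability at least $1-\delta$.

*Bounding $T_1$ and $T_2$.* Since $G_m$ is determined by $\mathcal F_{m-1}$ and $Z_m$, we have $\mathbb E_{m-1}G_m\xi_m=0$. Hence $\|T_1\|\le Cn\rho_n$. By (3), $\|T_2\|\le Cn(\rho_n+\phi)$.

*Bounding $T_3$.* The output is unchanged if $\widehat{\mathbf U}$ is multiplied on the right by an orthogonal matrix. By Lemma B.3, we may thus assume $\|\widehat{\mathbf U}-\mathbf U\|\le C\sqrt d\,\rho_n$. Then
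$$\operatorname{Av}\|\widehat{\mathbf U}_I-\mathbf U_I\|^2\le C\rho_n^2,\qquad\operatorname{Av}\|Z_{m,I}\|^2\le rN_m^2,\qquad\|(\widehat{\mathbf U}-\mathbf U)^\top Z_m^\circ\|/d\le C\rho_nN_m .$$
The weights $W_m$ do not involve $\widehat{\mathbf U}$. The polynomials $\mathbf D$ and $\det^2$ are bounded and Lipschitz on matrices whose rows have norm at most $\lambda^{-1/2}$. Cauchy–Schwarz now gives
$$\|\widehat{\mathbf M}-\mathbf M\|+\|\widehat y-y\|\le C\rho_n\sum_mN_m^2\le Cn\rho_n ,$$
so $\|T_3\|\le Cn\rho_n$.

*Inverting $\widehat{\mathbf M}$.* We have $\|\widetilde V_m-V_m\|\le(\|\mathbf U^\top\epsilon_m\|+C\|Z_{m,I}\|)/d$ and $\mathbb E_{m-1}\|\mathbf U^\top\epsilon_m\|^2\le rd$. Therefore $\mathbb E_{m-1}\|G_m-g_mV_m\|\le C/\sqrt d$, and
$$\Big\|\widehat{\mathbf M}-\sum_mg_mV_mV_m^\top\Big\|\le Cn(\rho_n+\phi+d^{-1/2}).$$
By (4), balance and $\|V_m\|\le1$,
$$\sum_mg_mV_mV_m^\top\succeq c\Big(\lambda n-\sum_mu_m\Big)\mathbf I\succeq cn(\lambda/2-C\rho_n)\,\mathbf I .$$
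For small $\rho_n$ and large $d_0$, the least singular value of $\widehat{\mathbf M}$ is thus at least $cn$. Projection does not increase the distance to $\beta$, so $\|\widehat\beta-\beta\|\le C(\rho_n+\phi)$. Finally, the loss is at most $\|\widehat\beta-\beta\|+\|\widehat{\mathbf U}-\mathbf U\|\|\beta\|/\sqrt d$. ∎

A better analysis of PCR could not give these rates, because PCR suffers from regression to the mean.

**Proposition 3.2 (PCR under a Greedy Rule).** *There is a bounded, nondegenerate instance with a fixed greedy rule on which the loss of PCR, with any fixed regularization, converges almost surely to a limit of at least $1/(3\sqrt d)$.*

*Proof.* Take $r=1$, $U_t=V_n=\beta(1)=1$, $\xi_n=0$ and i.i.d. Rademacher errors. Assign action $1$ when the average $\bar Z=1+\bar\epsilon$ of the history exceeds $1$. Let $\mathbb E_+$ denote expectation given this event.

The matrix $\mathbb E_+ZZ^\top$ is permutation invariant. Its eigenvalue along $\mathbf 1$ exceeds $d$, and its other eigenvalues sum to at most $d$. So PCR converges to $b\mathbf 1/d$, where
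$$b=\frac{\mathbb E_+\bar Z}{\mathbb E_+\bar Z^2}\le\frac1{1+\mathbb E_+\bar\epsilon}.$$
By symmetry and Hölder's inequality, $\mathbb E_+\bar\epsilon\ge\mathbb E|\bar\epsilon|\ge(\mathbb E\bar\epsilon^2)^{3/2}/(\mathbb E\bar\epsilon^4)^{1/2}\ge1/\sqrt{3d}$. Hence $1-b\ge1/(1+\sqrt{3d})$. ∎

## 4 Lower Bounds for Known Assignment Rules

In this section $r=1$, $U_t=1$, $A=2$, $\lambda=1/100$, $d\ge16$ and $n\ge n_0$, where $n_0$ is an absolute constant. A unit is *treated* if it receives action $1$.

We say that a family of instances *forces loss $R$* if every estimator fails on some member in the following sense: with probability at least $1/3$, both actions are balanced at time $n$ and the loss for $\theta(1)$ is at least $R$.

**Theorem 4.1 (Lower Bound for a Greedy Rule).** *Instances that use the rule $\pi(z)=\mathbb 1\{\sum_tz_t>d\}$ in every round force loss $\sqrt{\log d}/(5d)$. The bounded ones force loss $1/(5d)$.*

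**Theorem 4.2 (Lower Bound for an Optimistic Rule).** *Bounded, nondegenerate instances that use the rule $\pi(z)=\mathbb 1\{\|z\|>\sqrt d\}$ in every round force loss $1/(20\sqrt d)$.*

Neither bound decreases with $n$. The estimator knows the rule and the subspace, and the units and their error distributions are fixed in advance.

Define the *minimax rate* of a class as the infimum of those $R$ for which some estimator has the following property on every instance: with probability at least $3/4$, every action balanced at time $n$ has loss at most $R$.

**Corollary 4.3 (Minimax Rates).** *Up to constant factors, the minimax rates are those in Section 1.1, with $d\ge d_0$ in the last column.*

*Proof.* Theorem 3.1 gives the upper bounds, and Theorems 4.1 and 4.2 give the terms in $d$. For the term in $n$, take $V_m=1$, Rademacher errors and standard Gaussian $\xi_m$, and alternate between the two constant rules. The hypotheses $\beta(1)=0$ and $\beta(1)=1/(2\sqrt n)$ have Kullback–Leibler divergence at most $1/8$, hence total variation at most $1/4$. They force loss $1/(4\sqrt n)$. ∎

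Both theorems use the same reduction. Fix $1/2\le x_0<x_1\le1$ and put $\Delta=x_1-x_0$. A *population* is a distribution over pairs $(J,Q)$. The type $J$ is uniform on $\{0,1\}$, and $Q$ is a product law for $Z$ with mean $x_J\mathbf 1$ and $1$-subGaussian errors.

**Lemma 4.4 (Reduction to Two Populations).** *Fix a rule. Suppose that for every $\varepsilon>0$ there are populations $h=0,1$ such that:*

1. *in population $h$, every treated unit has type $h$;*
2. *in each population, the probability of treatment is at least $1/20$;*
3. *the two marginal laws of $Z$ are within $\varepsilon$ in total variation.*

*Then instances built from these product laws force loss $\Delta/5$.*

*Proof.* In world $h$, draw the units independently from population $h$. Set $\beta(0)=0$, $\beta(1)=x_0/x_h$ and $\xi_m=0$. In both worlds $Y_m=x_0\pi(Z_m)$. With $\varepsilon=0.01/n$, the two data sets are therefore within $0.01$ in total variation.

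Let $\mathcal G$ be the event that each action is taken at least $0.04n$ times and at least $0.45n$ units have type $1$. It has probability at least $0.99$ for $n\ge n_0$, and it implies that both actions are balanced.

The two values of $\beta(1)$ differ by at least $\Delta$, so an estimate with loss below $\Delta/5$ identifies the world. Any test errs with probability at least $0.495$ in one of the worlds. In that world, $\mathcal G$ occurs and the loss is at least $\Delta/5$ with probability at least $0.485$. This probability is an average over sequences $(J_m,Q_m)_{m\le n}$, so the same bound holds for some fixed sequence. ∎

The difficulty is that the same known function of $Z$ must select different types in the two populations, although $Z$ has essentially the same law in both. We achieve this by adding tiny perturbations to the outcomes. Their sum determines the action, and they reveal almost nothing else.

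Let $\zeta$ be uniform on $\{x\in[-1,1]^d:\sum_tx_t=0\}$, and let $\omega$ be independent and uniform on $(1,2)$. For $\kappa>0$ and $y\in[-1,1]^d$, define
$$\operatorname{tag}(y)=\zeta+e^{-\kappa\omega}y\in[-2,2]^d .$$

**Lemma 4.5 (Tags Reveal Only a Sign).** *Fix $y,y'\in[-1,1]^d$. As $\kappa\to\infty$, the total variation distance tends to zero between the laws of:*

1. *$\operatorname{tag}(y)_S$ and $\zeta_S$, for every proper subset $S$ of $[d]$;*
2. *$\operatorname{tag}(y)$ and $\operatorname{tag}(y')$, if $\sum_ty_t$ and $\sum_ty'_t$ are nonzero and have the same sign.*

The proof is in Appendix C. To check that our errors are subGaussian, we use the inequality of Kearns and Saul (1998); see Berend and Kontorovich (2013) for a proof. It states that a centered variable taking two values at distance $L$, one with probability $p<1/2$, is subGaussian with variance proxy
$$\frac{L^2(1-2p)}{2\log((1-p)/p)}. \tag{5}$$

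*Proof of Theorem 4.1.* Let $L=\sqrt{\log d}$, or $L=1$ for the bounded case. Set $p_J=(2-J)/d$ and $x_J=1-Lp_J$. Then $x_0\ge1/2$ and $\Delta=L/d$.

In population $h$, draw $J$ and then a sign $\chi$ with
$$\mathbb P(\chi=+1\mid J)=\mathbb 1\{J=h\}\,\frac{(1-p_0)^d}{(1-p_J)^d}.$$
Draw $\psi=\operatorname{tag}(\chi\mathbf 1)$, and let $0<\eta<1/(2d)$. The product law $Q$ makes the coordinates independent, with
$$Z_t=\begin{cases}1-L&\text{with probability }\dfrac{Lp_J+\eta\psi_t}{L+\eta\psi_t},\\[2mm]1+\eta\psi_t&\text{otherwise.}\end{cases}$$
Call period $t$ *low* in the first case. Each coordinate has mean $x_J$. At $\eta=0$, the proxy (5) is at most $\log d/(2\log(d/2-1))<1$. So the errors are $1$-subGaussian for small $\eta$, uniformly in $\psi$. If $L=1$, then $|Z_t|\le2$.

If some period is low, then $\sum_tZ_t\le d-L+2\eta d<d$. If none is, then $\sum_tZ_t-d$ has sign $\chi$. A unit is thus treated exactly when no period is low and $\chi=+1$. This gives condition 1 of Lemma 4.4.

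For the other conditions, replace each probability of being low by $p_J$. This changes the law of $Z$ by $O(d\eta)$ in total variation. After the replacement, the set of low periods has the same law in both populations. The treatment probability is also the same, namely
$$\tfrac12(1-p_0)^d\ge\tfrac12(7/8)^{16}>0.058 .$$
Hence the pair (low set, action) has the same law in both.

Now condition on $J$, $\chi$ and the low set. If that set is empty, $Z$ shows $\operatorname{tag}(\chi\mathbf 1)$, and $\chi$ is determined by the action. Otherwise $Z$ shows only a proper subvector of the tag, whose limiting law depends only on the low set by Lemma 4.5(1). Conditions 2 and 3 follow on taking $\kappa$ large and $\eta$ small. ∎

In that construction a single large error destroys the tag, which keeps the two types very close. A sphere can read the tag whatever the signs of the outcomes are.

*Proof of Theorem 4.2.* Set $x_J=\frac12+\frac J{4\sqrt d}$, so that $\Delta=1/(4\sqrt d)$. Let $P_J$ be the law of $d$ independent signs with mean $x_J$. The $\chi^2$-divergence of $P_1$ from $P_0$ is $1/(12d)$ in each coordinate. Their Kullback–Leibler divergence is thus at most $1/12$, and Pinsker's inequality gives
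$$\sum_{s\in\{\pm1\}^d}\min\{P_0(s),P_1(s)\}\ge3/4. \tag{6}$$

In population $h$, draw $J$ and an independent $\nu$ uniform on $(0,1)$. Define
$$f(s)=\begin{cases}\log\dfrac{P_{1-h}(s)}{P_h(s)}-\log\nu&\text{if }J=h,\\[2mm]-1&\text{if }J\ne h.\end{cases}$$
Almost surely, $f$ has no zero on the cube. It is an affine function of $\sum_ts_t$. After rescaling it by a positive number, we can therefore write $f(s)=\sum_t\varphi(s_t)$ with $\varphi:\{\pm1\}\to[-1,1]$.

Draw $\zeta$ and $\omega$. For small $\eta>0$, let $Q$ be the law of
$$Z_t=s_t\sqrt{1+\eta\big(\zeta_t+e^{-\kappa\omega}\varphi(s_t)\big)},$$
where the signs $s_t$ are independent, with probabilities chosen so that each $Z_t$ has mean $x_J$. These probabilities are within $O(\eta)$ of those under $P_J$.

Given $(J,\nu,\zeta,\omega)$, each $Z_t$ depends only on $s_t$, so $Q$ is a product law. At $\eta=0$ the variance is $1-x_J^2>1/2$, and the proxy (5) is $x_J/\operatorname{artanh}x_J<1$. For small $\eta$, the law is therefore bounded and nondegenerate, with $1$-subGaussian errors.

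Since the coordinates of $\zeta$ sum to zero,
$$\|Z\|^2=d+\eta e^{-\kappa\omega}f(s).$$
A unit is treated exactly when $f(s)>0$, which requires $J=h$. This is condition 1 of Lemma 4.4.

Now draw $s$ from $P_J$ instead, at a cost of $O(d\eta)$ in total variation. In both populations,
$$\mathbb P(s)=\tfrac12\big(P_0(s)+P_1(s)\big),\qquad\mathbb P(s,\text{treated})=\tfrac12\min\{P_0(s),P_1(s)\}.$$
So the pair ($s$, action) has the same law in both, and the treatment probability is at least $3/8$ by (6).

The history $Z$ is a fixed function of $s$ and $\operatorname{tag}\big((\varphi(s_t))_t\big)$. Given $(J,\nu,s)$, Lemma 4.5(2) lets us replace this tag by $\operatorname{tag}(\mathbf 1)$ for a treated unit and by $\operatorname{tag}(-\mathbf 1)$ otherwise. By dominated convergence, the total variation cost tends to zero as $\kappa\to\infty$. After this replacement the two laws of $Z$ coincide. Conditions 2 and 3 follow. ∎

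## 5 Applications to Causal Inference with Panel Data

A prediction $\langle\widehat\theta_n(a),Z_m\rangle$ for one unit contains that unit's own noise, which is typically of order $1/\sqrt d$. The gain from trimming appears when we average over units. Let
$$\mu_n(a)=\frac1n\sum_{m\le n}\langle\beta(a),V_m\rangle$$
be the mean outcome had all units received action $a$. Differences of these means are average treatment effects. Let $\widehat\mu_n(a)$ be $\frac1n\sum_m\langle\widehat\theta_n(a),Z_m\rangle$, clipped to $[-1,1]$.

**Corollary 5.1 (Average Counterfactual Outcomes).** *Theorem 3.1 holds with $|\widehat\mu_n(a)-\mu_n(a)|$ in place of the loss. Theorems 4.1 and 4.2 and Corollary 4.3 also hold for estimation of these means in absolute error.*

*Proof.* The error is at most the loss of $\widehat\theta_n(a)$ plus $\lambda^{-1/2}\|\frac1n\sum_m\epsilon_m/\sqrt d\|$. When $\rho_n\le1$, the latter is at most $C\rho_n$ on the event used for Theorem 3.1. Otherwise clipping makes the bound trivial.

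For the lower bounds, consider the event $\mathcal G$ in Lemma 4.4. On it, $\mu_n(1)\ge x_0+0.45\Delta$ in world $0$, while $\mu_n(1)\le x_0$ in world $1$. So error below $\Delta/5$ again identifies the world. In the instance used for the $1/\sqrt n$ term, $\mu_n(1)=\beta(1)$. ∎

With bounded outcomes and error variances that may vanish, root-$n$ estimation therefore requires $T_0\gtrsim\sqrt n$ under greedy assignment and $T_0\gtrsim n$ under optimistic assignment. Both conditions are also sufficient.

Many learning algorithms use polyhedral rules. Examples are Explore Then Intervene, and $\varepsilon$-greedy or linear Thompson sampling when the random draws are recorded. Optimism is also covered if each confidence set is a polytope with boundedly many vertices. For instance, one may enclose a ball in an estimated $r$-dimensional subspace by a cross-polytope, a device that Dani, Hayes and Kakade (2008) used for computational reasons. The resulting rule has $K\le\binom{2rA}2$.

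## 6 Conclusion

When the assignment rules are known, the floor of $1/\sqrt{T_0}$ in adaptive PCR is necessary for a spherical boundary and avoidable for flat ones. In the flat case we identified the floor that remains, and showed that it vanishes for bounded, nondegenerate outcomes.

Our rates are sharp in $n$ and $T_0$ only. The constants are not polynomial in $r$ and $K$, and we have not addressed computation. Theorem 4.2 concerns one fixed rule and worst-case, nearly binary outcomes, so it does not describe the trajectory of any particular bandit algorithm. It would be interesting to know the rate for curved rules that depend only on the $r$ principal component scores.

## A Results on Concentration and Anti-Concentration

**Lemma A.1 (Time-Uniform Concentration).** *Let $(D_m)$ be an adapted sequence in a Euclidean space of any dimension, with $\|D_m\|\le CN_m^2$. With probability at least $1-\delta/(10A)$, for all $n$ with $\rho_n\le1$,*
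$$\Big\|\sum_{m\le n}(D_m-\mathbb E_{m-1}D_m)\Big\|\le Cn\rho_n .$$
*For a single $n$, one may replace $\ell_\delta(n)$ by $\log(eA/\delta)$.*

*Proof.* Let $D'_m=D_m-\mathbb E_{m-1}D_m$. We use Theorem 3.1 of Pinelis (1994): if Hilbert-valued martingale differences satisfy $\mathbb E_{m-1}(e^{s\|D'_m\|}-1-s\|D'_m\|)\le b$ for some $s>0$, then
$$\mathbb P\Big(\max_{n\le N}\Big\|\sum_{m\le n}D'_m\Big\|\ge x\Big)\le2e^{-sx+Nb}.$$
SubGaussianity and Jensen's inequality give $\mathbb E_{m-1}e^{N_m^2/C}\le2$. So we may take $b=Cs^2$ whenever $s\le c$.

For each power of two $N$ with $\ell_\delta(N)\le2N$, choose $s=c\sqrt{\ell_\delta(N)/(2N)}$ and let $x$ be a large multiple of $\sqrt{N\ell_\delta(N)}$. Since $e^{-\ell_\delta(N)}=\delta/(A\log^2(8N))$, the failure probabilities sum to at most $\delta/(10A)$. Each $n$ with $\rho_n\le1$ lies in $(N/2,N]$ for one such $N$. For a single $n$, take $N=n$ and omit the union bound. ∎

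The second part of the next lemma is the source of the rate $1/d$. Small errors cause little bias, while large errors rarely land near a hyperplane, and these two effects cancel.

**Lemma A.2 (Weighted Anti-Concentration).** *Let $(Z_t)_{t\in H}$ be independent, with $|\mathbb EZ_t|\le1$, $1$-subGaussian errors $\epsilon_t=Z_t-\mathbb EZ_t$, and $\mathbb P(|Z_t|>B)\le\tau^2$, where $B\ge1$. Let $\sigma_t^2$ be the variance of $Z_t$ clipped to $[-B,B]$. Suppose $|w_t|\ge w>0$ for all $t\in H$. Let $E$ be the event that $\sum_tw_tZ_t$ lies in a given interval of length at most $8rBw$. Then:*

1. *$\mathbb P(E)\le CB\,(\sum_t\sigma_t^2)^{-1/2}$;*
2. *$\mathbb E\big[\mathbb 1_E\,|\sum_t\alpha_t\epsilon_t|\big]\le C(B+|H|\tau)$ for all $\alpha\in[-1,1]^H$.*

*Proof.* We use the inequality of Esseen (1968). For independent variables $X_t$ with independent copies $X_t'$, the probability that $\sum_tX_t$ lies in a given closed interval of length $L$ is at most
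$$C\Big(\sum_t\mathbb E\min\{(X_t-X_t')^2/L^2,\,1\}\Big)^{-1/2},$$
with $C$ absolute. Take $X_t=w_tZ_t$ and $L=2Bw$, and write $Z_t^B$ for the clipped variable. The minimum is at least $(Z_t^B-Z_t'^B)^2/(4B^2)$, which has mean $\sigma_t^2/(2B^2)$. Covering the given interval by $4r$ intervals of length $L$ proves part 1.

For part 2, let $\epsilon_t^B=Z_t^B-\mathbb EZ_t^B$. By Cauchy–Schwarz, $\mathbb E|\epsilon_t-\epsilon_t^B|\le2\,\mathbb E|Z_t-Z_t^B|\le2\sqrt2\,\tau$. It remains to bound $\mathbb E[\mathbb 1_E|\sum_t\alpha_t\epsilon_t^B|]$ by $CB$.

Put $\sigma^2=\sum_t\sigma_t^2$. If $\sigma^2\le3$, this expectation is at most $\sqrt3$. Otherwise, since each $\sigma_t^2\le1$, we can split $H$ into two sets that each carry variance at least $\sigma^2/3$. Conditionally on the variables in one set $H'$, part 1 applied to the other set bounds the probability of $E$ by $CB/\sigma$. Hence
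$$\mathbb E\Big[\mathbb 1_E\Big|\sum_{t\in H'}\alpha_t\epsilon_t^B\Big|\Big]\le\frac{CB}\sigma\cdot\sigma .$$
Adding the bounds for the two sets completes the proof. ∎

## B Appendix for Section 3: Adaptive Bounds for Trimmed Principal Component Regression

In the first two lemmas we fix a round $m$, condition on $\mathcal F_{m-1}$ and drop the subscript $m$. Let $\tau\ge0$ satisfy $\mathbb P(|Z_t|>B)\le\tau^2$ for all $t$.

**Lemma B.1 (Bias).** *The norm $\|\mathbb E\mathbf R\|$ is at most $C(B/d+\tau)$ for the random cut, $C\tau$ for the zero cut, and $C/\sqrt d$ with no trimming.*

*Proof.* With no trimming, (2) gives $\|\mathbf R\|\le r!\,\|\widetilde V\|\|\mathbf U^\top\epsilon\|/d$, and the claim follows from Cauchy–Schwarz.

For the other variants, fix the cut. If $W=1$ and $\max_i|Z_{t_i}|\le B$, then the action is $a$ by (W1). For each $I$, we have $\mathbb P(\max_i|Z_{t_i}|>B)\le r\tau^2$ and $\mathbb E\|\widetilde V\|^2\|\epsilon_I\|^2\le C$. By Cauchy–Schwarz, deleting the indicator of the action from $\mathbf R$ changes its mean by at most $C\tau$.

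Expand $\mathbf D(\mathbf U_I)\epsilon_I$ as a sum over $i\in[r]$. Fix $i$ and all indices of $I$ other than $t_i$. Let $\alpha_t\in\mathbb R^r$ be the $i$-th column of $\mathbf D(\mathbf U_I)$ when $t_i=t$, so that $\|\alpha_t\|\le C$. We must bound
$$\frac1d\sum_{t=1}^d\mathbb E\big[W\widetilde V\epsilon_t\big]\alpha_t^\top ,$$
where $W$ and $\widetilde V$ are evaluated at $t_i=t$.

If $t\notin H$, then $t\in F$. In that case $W\widetilde V$ is a function of $Z^\circ$, which is independent of $\epsilon_t$, and the term vanishes. This proves the claim for the zero cut.

As $t$ ranges over $H$, the set $F$ does not change, so neither do $W$ and $\widetilde V$. Let $\epsilon^\circ$ be $\epsilon$ with its entries in $F$ set to zero. Since $\|\widetilde V\|\le1+\|\mathbf U^\top\epsilon^\circ\|/d$, the remaining sum has norm at most
$$\frac1d\,\mathbb E\Big[W\Big\|\sum_{t\in H}\alpha_t\epsilon_t\Big\|\Big]+\frac1{d^2}\,\mathbb E\Big[\|\mathbf U^\top\epsilon^\circ\|\,\Big\|\sum_{t\in H}\alpha_t\epsilon_t\Big\|\Big].$$
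The second term is at most $C/d$, because both factors have second moment at most $Cd$.

For the first term, assign each $t\in H$ to one $k$ with $t\in H_k$, and split the sum accordingly. Fix $k$ with $j_k\ge1$. If $w_k^{(j_k)}=0$, then (W2) fails and $W=0$. Otherwise condition on the outcomes outside $H_k$. Since $H_k\cap F=\emptyset$, condition (W2) confines $\sum_{t\in H_k}w_{k,t}Z_t$ to an interval of length $8rBw_k^{(j_k)}$. Lemma A.2(2), applied to each of the $r$ coordinates, bounds this part by $C(B+d\tau)/d$. Summing over $k$ and $i$ and averaging completes the proof. ∎

**Lemma B.2 (Retained Information).** *For a sufficiently small $c_0$, the inequalities (4) hold in each of these cases:*

- *no trimming;*
- *the random cut, with $\tau\le c_0$;*
- *the zero cut, with nondegenerate errors, $\tau\le c_0$ and $B\le c_0\sqrt d$.*

*Proof.* With no trimming, take $u=0$ and use (2).

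Otherwise, call period $t$ *heavy for $k$* if $w_{k,t}\ne0$ and $|S_k(Z)|\le2rB|w_{k,t}|$. The heavy periods form an initial segment of list $k$, of some length $q_k$. For a cut with $j_k\le q_k$ for all $k$, define
$$\mathcal T=\{t:|Z_t|>B\}\cup\bigcup_k\{\text{periods in positions }j_k+1,\dots,q_k\text{ of list }k\}.$$

We claim that $W=1$ if the action is $a$ and $I$ avoids $\mathcal T$. In that case no period of $F$ is heavy for any $k$. Changing the entries in $F$ within $[-B,B]$ moves $S_k$ by at most $2B\sum_{t\in F}|w_{k,t}|$, which is either zero or less than $|S_k(Z)|$. All signs are preserved, so (W1) holds. Condition (W2) is trivial if $j_k=0$. If $j_k\ge1$, then position $j_k$ is heavy, so $w_k^{(j_k)}>0$ and
$$|S_k(Z^\circ)|\le\tfrac32|S_k(Z)|\le3rBw_k^{(j_k)}.$$
This proves the claim.

If $|\mathcal T|\le\lambda d/2$, then (1) gives $\sum_{t\notin\mathcal T}U_tU_t^\top\succeq\frac d2\mathbf I$. By Cauchy–Binet, the average over $I$ then satisfies
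$$\operatorname{Av}\big[\det(\mathbf U_I)^2\,\mathbb 1\{I\text{ avoids }\mathcal T\}\big]\ge r!\,2^{-r}. \tag{7}$$

*Random cut.* Let $u$ indicate that more than $\lambda d/4$ periods have $|Z_t|>B$. By Markov's inequality, $\mathbb Eu\le4\tau^2/\lambda\le\lambda/2$. Put $\gamma=\lambda/(4K)$. With probability at least $(\gamma/2)^K$, the cut satisfies $q_k-\gamma d\le j_k\le q_k$ for all $k$. For such cuts, $u=0$ implies $|\mathcal T|\le\lambda d/2$. Now (7) gives (4).

*Zero cut.* Let $u=\mathbb 1\{|\mathcal T|>\lambda d/2\}$. By (7), it suffices to bound $\mathbb Eu$. The clipped standard deviations satisfy
$$\sigma_t\ge\sqrt v-(\mathbb EZ_t^4)^{1/4}\sqrt\tau\ge\sqrt v/2 .$$
The event $q_k\ge j$ requires $w_k^{(j)}>0$ and $|S_k(Z)|\le2rBw_k^{(j)}$. Apply Lemma A.2(1) to the first $j$ periods of list $k$, conditionally on the rest. This gives $\mathbb P(q_k\ge j)\le CB/\sqrt j$. Summing over $j$ and $k$,
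$$\mathbb E|\mathcal T|\le d\tau^2+CB\sqrt d\le\lambda^2d/4$$
when $c_0$ is small. Markov's inequality gives $\mathbb Eu\le\lambda/2$. ∎

**Lemma B.3 (Subspace Convergence).** *Suppose that $\lambda d\ge16$, some action is balanced at time $n$, and the bound of Lemma A.1 holds at time $n$ for $Z_mZ_m^\top/d$. Then $\|\widehat{\mathbf U}\mathbf O-\mathbf U\|\le C\sqrt d\,\rho_n$ for some orthogonal matrix $\mathbf O$.*

*Proof.* Let $\boldsymbol\Gamma=\mathbf U\big(\frac1n\sum_mV_mV_m^\top\big)\mathbf U^\top$ and $\mathbf E=\widehat{\mathbf U}\widehat{\boldsymbol\Lambda}\widehat{\mathbf U}^\top-\boldsymbol\Gamma$. By independence over time, $\frac1n\sum_m\mathbb E_{m-1}Z_mZ_m^\top$ agrees with $\boldsymbol\Gamma$ off the diagonal. Since $\boldsymbol\Gamma$ is feasible in Step 1, the triangle inequality gives $\|\operatorname{off}(\mathbf E)\|\le Cd\rho_n$.

Let $\mathbf P$ and $\widehat{\mathbf P}$ project onto the column spaces of $\mathbf U$ and $\widehat{\mathbf U}$. Their rows have norm at most $(\lambda d)^{-1/2}$. Because $(\mathbf I-\widehat{\mathbf P})\mathbf E(\mathbf I-\mathbf P)=0$, we have
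$$\mathbf E=\widehat{\mathbf P}\mathbf E+(\mathbf I-\widehat{\mathbf P})\mathbf E\mathbf P .$$
Applying Cauchy–Schwarz to each diagonal entry shows that the diagonal of $\mathbf E$ has norm at most $2\|\mathbf E\|/\sqrt{\lambda d}\le\|\mathbf E\|/2$. Thus $\|\mathbf E\|\le Cd\rho_n$.

By balance, $\boldsymbol\Gamma$ has $r$ nonzero eigenvalues, all at least $\lambda d$. Therefore
$$\|(\mathbf I-\widehat{\mathbf P})\mathbf P\|\le\frac{\|(\mathbf I-\widehat{\mathbf P})\boldsymbol\Gamma\|}{\lambda d}\le\frac{\|\mathbf E\|}{\lambda d}\le C\rho_n .$$
If $\vartheta_i$ are the principal angles between the two subspaces, then
$$\min_{\mathbf O}\frac{\|\widehat{\mathbf U}\mathbf O-\mathbf U\|^2}d=2\sum_i(1-\cos\vartheta_i)\le2\sum_i\sin^2\vartheta_i=2\|(\mathbf I-\widehat{\mathbf P})\mathbf P\|^2,$$
which gives the result. ∎

## C Appendix for Section 4: Lower Bounds for Known Assignment Rules

*Proof of Lemma 4.5.* The vector $\zeta$ has a density on the hyperplane $\mathbf 1^\perp$. For a proper subset $S$, the coordinate projection maps this hyperplane onto $\mathbb R^S$, so $\zeta_S$ has a Lebesgue density. Given $\omega$, the vector $\operatorname{tag}(y)_S$ is a translate of $\zeta_S$ by at most $\sqrt d\,e^{-\kappa}$. Translation is continuous in $L^1$, which proves part 1.

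For part 2, write $y=\bar y\mathbf 1+y^\perp$ with $y^\perp\in\mathbf 1^\perp$. Given $\omega$, adding $e^{-\kappa\omega}y^\perp$ translates $\zeta$ within its hyperplane. By the same continuity, dropping this term has vanishing cost in total variation, and likewise for $y'$.

It remains to compare $e^{-\kappa\omega}\bar y$ with $e^{-\kappa\omega}\bar y'$, both of which are independent of $\zeta$. They have the same sign. The logarithms of their magnitudes are uniform on intervals of length $\kappa$, offset by $|\log(\bar y/\bar y')|$. Their total variation distance is therefore at most $|\log(\bar y/\bar y')|/\kappa$, which tends to zero. ∎
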